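# Provable Phase Retrieval from a Single Coded Diffraction Pattern

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a fixed $n\times n$ image from one coded diffraction pattern, sampled on a $2n\times2n$ grid. The image must be flat and must fill its frame, both up to a polylogarithmic factor. It is otherwise arbitrary. For real images and one random complex phase mask, we give an algorithm that, with high probability, converges linearly to the image up to sign. It reaches relative accuracy $\delta$ in $n^2\,\mathrm{polylog}(n)\log(2/\delta)$ operations. It tolerates adversarial noise of inverse polylogarithmic size and amplifies it by at most a polylogarithmic factor. It remains exact when an inverse polylogarithmic fraction of the detector is arbitrarily corrupted. For complex images, the same guarantees hold on the illuminated pixels if the mask blocks at least an inverse polylogarithmic fraction of the pixels. With a pure phase mask, no method has this stability for complex images. The exponents of the logarithms are large and are not optimized.

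## 1. Introduction

### 1.1 Problem statement and motivations

A coded diffraction pattern (CDP) is the Fourier intensity of an object that has been multiplied by a known random mask. Godeme, Fadili, Buet, Zerrad, Lequime and Amra [1] analyze mirror descent for real objects under this model, with the roughness of polished surfaces as their application. Their guarantee needs a number of masks that grows with the dimension, and their surface experiment uses 100 masks. Each mask costs an exposure, and the sample must not change between exposures. We ask whether one exposure is enough.

Let $n$ be odd, $N=n^2$, and $\Pi=\{-\frac{n-1}2,\dots,\frac{n-1}2\}^2$. For $\psi\in\mathbb C^\Pi$ put
$$u_\psi(\zeta)=\frac1n\sum_{j\in\Pi}\psi[j]\,e^{2\pi i\,j\cdot\zeta/n},\qquad \zeta\in\mathbb C^2 .$$
Let $\mathbb K\in\{\mathbb R,\mathbb C\}$, let $D=\operatorname{diag}(d)$ be the mask, and let $\mathbb D=\{0,\frac12,\dots,n-\frac12\}^2$ be the detector. The problem is
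$$\text{recover }x^\star\in\mathbb K^\Pi\text{ from }\quad y[\xi]=|u_{Dx^\star}(\xi)|^2+e[\xi],\quad \xi\in\mathbb D, \tag{OneShotPR}$$
where $e$ is unknown noise. The data depend only on the exit wave $\psi^\star=Dx^\star$, so we state all errors for $\psi^\star$. For a phase mask, meaning $|d[j]|=1$, these are also the errors for $x^\star$.

### 1.2 Prior work

**Many masks.** PhaseLift recovers a fixed signal from $O(\log^4N)$ random masks [2], and the authors of [2] ask whether a bounded number could suffice. The bound was lowered to $O(\log^2N)$ in [3] and to $O(\log N)$ in [4], which is the optimal order in the model considered there. Stability with $O(\log N)$ masks, up to logarithmic factors, is proved in [5]. The nonconvex methods of [1, 6] also use a growing number of masks. So does polarization [7], which obtains relative phases from designed masks and then synchronizes them spectrally. A few specially designed masks suffice under conditions on the signal [8].

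**One mask.** Fannjiang [9] proved that one oversampled pattern with a random illumination determines the object under constraints such as realness. Chen and Fannjiang [10] proved local geometric convergence of Douglas–Rachford with one mask. These results give no dimension-explicit bound on the cost or noise sensitivity of global recovery. Hu et al. [11] recently demonstrated single-shot reconstruction with learned priors, numerically and experimentally. They note that the available recovery guarantees require several masks.

**Zero sheets.** Uniqueness in two dimensions comes from the irreducibility of bivariate polynomials [12]. Lane, Fright and Bates [13] proposed to reconstruct an image by separating the two complex curves on which its intensity vanishes. With exact data, polynomial factorization [14] performs this separation in polynomial time, but it does not by itself control noise. The unmasked problem can be severely ill conditioned [15].

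**Nonsmooth formulations.** For independent measurement vectors, the $\ell^1$ intensity loss is sharp and tolerates outliers [16, 17]. Subgradient methods with geometrically decaying steps converge linearly near sharp minimizers [18].

### 1.3 Contributions and relation to prior work

Our main result, Theorem 3.1, shows that one oversampled pattern suffices for exact and stable recovery in nearly linear time. It applies to each fixed image that is flat and fills its frame, in the sense of (A.1)–(A.2) below. It covers real images, and the illuminated pixels of complex images when the mask has some opaque pixels. To our knowledge, it is the first such guarantee for a single CDP. Proposition 3.3 shows that for complex images the opaque pixels cannot be replaced by a pure phase mask.

The proof has three parts.

1. **Local decoding.** Over most small blocks of the detector, the complex zeros of the field lie on one connected piece of its zero curve. We prove this with a localized differential of the third kind. Tracing that piece recovers the field on the block up to a phase and a conjugation. This is a local, quantitative version of the idea in [13].
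2. **Synchronization through the mask.** The exit wave lies in the known subspace $D\mathbb K^\Pi$. This constraint determines all the local phases and conjugations through one eigenvector. The difficulty is that the local fields and the subspace depend on the same mask. We separate them by decoupling.
3. **Sharpness.** A linearized version of these two steps shows that the $\ell^1$ loss is sharp. The descent argument of [18] then gives exact recovery.

Our setting differs from that of [1]. The mask is complex, the pattern is oversampled, and the object is two-dimensional. The final descent uses the $\ell^1$ loss and the Euclidean kernel. The algorithm establishes a complexity bound, and we make no claim about its practical speed.

### 1.4 Paper organization

Section 2 gives the algorithm and its guarantees under deterministic conditions. Section 3 shows that one random mask satisfies these conditions. The two appendices contain the technical proofs.

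## 2. Deterministic Phase Retrieval

**Notations.** Let $\mathbb L=\{0,\dots,n-1\}^2$, and let $F\psi$ be the restriction of $u_\psi$ to $\mathbb L$. The map $F$ is unitary, and $\sum_{\mathbb D}|u_\psi|^2=4\|\psi\|^2$. We write $\langle\cdot,\cdot\rangle$ for the Hermitian product. Orthogonal projections refer to its real part. Put
$$u=u_{\psi^\star},\qquad E=D\mathbb K^\Pi,\qquad \mathcal V=FE,\qquad \operatorname{err}(\psi)=\min_{g\in\mathbb K,\,|g|=1}\|\psi-g\psi^\star\| .$$
As a vector, $u$ means $F\psi^\star$. For an entire function $f$, let $f^\#(\zeta)=\overline{f(\bar\zeta)}$. Then $I=uu^\#$ extends the intensity to $\mathbb C^2$. Let $w(\zeta)=e^{\pi|\operatorname{Im}\zeta_1|+\pi|\operatorname{Im}\zeta_2|}$.

The letters $C,c$ denote positive absolute constants. Throughout, $L$ is an integer with
$$\max(A,\log n)\le L\le n^{1/A}, \tag{1}$$
where the absolute constant $A$ is chosen last. Thus $L$ exceeds any given constant, and $n$ exceeds any given power of $L$. We count exact arithmetic operations and evaluations of elementary functions.

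### 2.1 Band-limited toolbox

If $\sup_{\mathbb R^2}|u|\le L$, Bernstein's inequality and the Phragmén–Lindelöf principle give, for every multi-index $a$,
$$|\partial^au|\le\pi^{|a|}Lw\quad\text{on }\mathbb C^2. \tag{2}$$

Set $K=L^{16}$. Cut $\{0,\dots,n-1\}$ into intervals with lengths in $[K,2K]$. Their products are the *blocks*, which partition $\mathbb L$. Fix a base point in each block. When working on one block $B$, we put the origin at its base point.

The *lines* of $B$ are the complex lines $\{(z,t):z\in\mathbb C\}$ and $\{(t,z):z\in\mathbb C\}$ that meet $B$. There are at most $4K$ of them, and each has $t\in\mathbb Z$ with $|t|\le2K$.

A *scale* is an integer $h\ge K^{20}$. It determines
$$R=Lh,\qquad\tau=h^{-a_1},\qquad\eta=h^{-a_2},\qquad\beta=\eta^2,\qquad\Omega=\{|\zeta_1|,|\zeta_2|\le2R\}.$$
The integers $a_1\ge1$ and $a_2\ge10a_1$ are absolute constants, fixed in Lemma B.2. Let $\Sigma$ be the set of $\zeta$ such that, for some $i$, either $\operatorname{Re}\zeta_i$ or $\operatorname{Re}\zeta_i+\operatorname{Im}\zeta_i$ lies in $\tau^2\mathbb Z$. This union of real hyperplanes contains the lines of $B$.

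**Definition 2.1 (Good blocks).** A block is *$h$-good* if the following hold.

- **(G1)** On $\Omega$, we have $|u|+|\nabla u|\ge\tau w$ and $|u|+|\partial_1u|+|\partial_1^2u|\ge\tau w$.
- **(G2)** The restriction $f(z)$ of $u$ to each line satisfies $|f|+|f'|\ge\tau w$ for $|z|\le2h$. It satisfies $|f|\ge\tau w$ on $[-2h,2h]\cup\{|z|=h\}$, and $\oint_{|z|=h}w^2|f|^{-2}|dz|\le h^{5/2}$.
- **(G3)** On $\Sigma\cap\Omega$, we have $|u|+|u^\#|\ge\eta w$.

These conditions are unchanged if $u$ is replaced by $u^\#$.

**Definition 2.2 (Regular blocks and local ambiguities).** A block $B$ is *regular* if
$$\Big|\sum_B|u|^2-|B|\Big|\le\frac{|B|}L\qquad\text{and}\qquad\Big|\sum_Bu^2\Big|\le\frac{|B|}L .$$
Let $\mathcal W$ be the set of $\omega\in\mathbb C^{\mathbb L}$ that have the form $\alpha_Bu+\alpha_B'\bar u$, with $\alpha_B,\alpha'_B\in\mathbb C$, on every block $B$ outside some family covering at most $N/(2K)$ points.

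We also need interpolation. For $e\in\mathbb R^{\mathbb D}$ put
$$\mathcal Je(\zeta)=\sum_{\xi\in\mathbb D}e[\xi]\,\kappa(\zeta_1-\xi_1)\kappa(\zeta_2-\xi_2),\qquad\kappa(z)=\frac1{2n}\sum_{|l|<n}e^{2\pi ilz/n}.$$
The operator $\mathcal J$ reproduces from its samples every $n$-periodic trigonometric polynomial of degree less than $n$ in each variable. In particular it reproduces $I$. Summing the geometric series and using Cauchy's estimate gives
$$|\kappa(z)|+|\kappa'(z)|\le \frac{Ce^{2\pi|\operatorname{Im}z|}}{1+\operatorname{dist}(\operatorname{Re}z,n\mathbb Z)} .$$
Let $m_B(e)=\sup_\Omega(|\mathcal Je|+|\nabla\mathcal Je|)/w^2$, where $\Omega$ is centered at the base point of $B$. Summing the kernel bound over base points yields
$$\sum_Bm_B(e)\le C(R+\log n)^2\|e\|_1\le h^3\|e\|_1. \tag{3}$$

### 2.2 Local decoding

> **Algorithm 1: Decoding one block at scale $h$.** Let $\hat I=\mathcal Jy$. The *grid* consists of the points of $\Omega$ whose four real coordinates lie in $\beta^8\mathbb Z$.
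>
> 1. Call a grid point a *vertex* if $|\hat I|\le\beta^4w^2$ and $|\nabla\hat I|\ge\beta w^2$ there. Join two vertices if each real coordinate differs by at most $\beta^8$.
> 2. Among the grid points $(z,0)$ with $|z|<h$, choose a *seed* minimizing $|\hat I|/w^2$. Let $\mathcal C$ be its connected component.
> 3. On each line, choose a maximal $\beta$-separated subset $Z$ of $\mathcal C\cap\{|z|<h\}$. For real $s$, set
> $$\vartheta(s)=\sum_{a\in Z}\operatorname{Im}\Big(\frac1{s-a}+\frac{\bar a}{h^2-\bar as}\Big).$$
> 4. For $\xi\in B$, let $\varphi(\xi)$ be the integral of these functions from $(0,0)$ to $(\xi_1,0)$ and then to $\xi$. Return $V_B(\xi)=\max(\hat I(\xi),0)^{1/2}e^{i\varphi(\xi)}$.
>
> If a step is undefined, return $V_B=0$.

The integrals in step 4 are explicit differences of arguments.

**Lemma 2.3 (Local recovery).** *Suppose that (2) holds, $B$ is $h$-good, and $m_B(e)\le\beta^8$. Then there is a unimodular $g\in\mathbb C$ such that $\max_B|V_B-gu|\le h^{-1/2}$ or $\max_B|V_B-g\bar u|\le h^{-1/2}$.*

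The next lemma is its linearized counterpart. Put $h_0=K^{20}$.

**Lemma 2.4 (Linearized local recovery).** *Suppose that (2) holds and that the blocks which are not $h_0$-good cover at most $Nh_0^{-1/4}$ points. For $\psi\in\mathbb C^\Pi$, let $r_\psi=2\operatorname{Re}(\bar u\,u_\psi)\in\mathbb R^{\mathbb D}$. Then*
$$\operatorname{dist}(F\psi,\mathcal W)\le\|\psi\|/K+L^C\|r_\psi\|_1/n .$$

The two lemmas are proved in Sections A.2 and A.3.

### 2.3 Spectral initialization and descent

We use a sharpness parameter $\mu=L^{-a_3}$ and a second scale $h_1=L^{a_4}\ge h_0$. The absolute integers $a_3,a_4$ are fixed in Section A.4. Set
$$\theta=\mu/2304,\qquad q=\sqrt{1-\theta\mu},\qquad b_k=\mu nq^k/64 .$$

> **Algorithm 2: Phase retrieval from one pattern.**
>
> 1. Clip the entries of $y$ to $[0,L^2]$. Run Algorithm 1 at scale $h_1$ on every block. Let $\hat W=\bigoplus_B\operatorname{span}_{\mathbb C}\{V_B,\overline{V_B}\}$.
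> 2. Apply $(P_{\mathcal V}P_{\hat W})^{L^4}$ to a standard Gaussian vector in $\mathcal V$. Apply $F^{-1}$ and rescale to get $\psi_0$ with $\|\psi_0\|^2=\frac14\sum_\xi y[\xi]$.
> 3. For $k=0,1,\dots$, let $\sigma_k=\operatorname{sign}(|u_{\psi_k}|^2-y)$. Let $G_k$ be the gradient at $\psi_k$ of $\psi\mapsto\sum_{\mathbb D}\sigma_k|u_\psi|^2$ on $E$. Set $\psi_{k+1}=\psi_k-(\theta b_k/n)G_k$.

Step 3 is the subgradient method for $\psi\mapsto\||u_\psi|^2-y\|_1$ on $E$.

### 2.4 Deterministic recovery guarantees

We say that the noise has *level* $\varepsilon$ if there is a set $\Lambda\subset\mathbb D$ with
$$|\Lambda|\le L^{-A}|\mathbb D|\qquad\text{and}\qquad\frac1{|\mathbb D|}\sum_{\xi\notin\Lambda}|e[\xi]|\le\varepsilon. \tag{4}$$
The noise on $\Lambda$ is unrestricted. The algorithm knows neither $\Lambda$ nor $\varepsilon$. Consider three conditions.

- **(H1)** $\|\psi^\star\|\le2n$, $\sup_{\mathbb R^2}|u|\le L$, and the irregular blocks cover at most $N/(4K)$ points.
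- **(H2)** For $h\in\{h_0,h_1\}$, the blocks that are not $h$-good cover at most $Nh^{-1/4}$ points.
- **(H3)** Every $v\in\mathcal V$ with $\langle v,u\rangle=0$ satisfies $\operatorname{dist}(v,\mathcal W)\ge\|v\|/L$.

**Theorem 2.5.** *Assume (1) and (H1)–(H3), and let the noise have level $\varepsilon\le L^{-A}$.*

*(i) Every $\psi\in E$ with $\langle\psi,\psi^\star\rangle\in\mathbb R$ satisfies $\|r_\psi\|_1\ge\mu n\|\psi\|$.*

*(ii) With probability at least $1-1/n$ over the Gaussian vector, $\operatorname{err}(\psi_0)\le b_0$.*

*(iii) On that event, for all $k\ge0$,*
$$\operatorname{err}(\psi_k)/n\le(1-L^{-A})^k+L^A\varepsilon. \tag{5}$$

*(iv) Computing $\psi_k$ takes $O(NL^A+kN\log N)$ operations.*

The proof is in Section A.4.

## 3. Random Phase Retrieval from One Mask

### 3.1 Framework

The image is deterministic and is normalized by $\|x^\star\|^2=N$. We assume the following.

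- **(A.1) Flatness.** $\|x^\star\|_\infty\le L$.
- **(A.2) The image fills its frame.** On every rectangle of pixels that contains a corner of $\Pi$ and has both sides at least $\sqrt n$, the mean of $|x^\star|^2$ is at least $1/L$.
- **(A.3) Random mask.** The $d[j]$ are independent copies of a variable $d$ with $|d|\le2$ and $\mathbb E|d|^2=1$, whose law is invariant under multiplication by $i$.
- **(A.4) Constraint.** Either $\mathbb K=\mathbb R$, or $\mathbb K=\mathbb C$ and $\mathbb P(d=0)\ge1/L$.

Assumption (A.2) allows zeros, sign changes and large dark regions away from the border. It excludes an object surrounded by a wide empty margin. Assumption (A.3) covers uniform phases and the uniform law on $\{\pm1,\pm i\}$.

Let $Q_j$ be the orthogonal projection of $\mathbb C=\mathbb R^2$ onto $(d[j]\mathbb K)^\perp$. The symmetric matrix $\mathbb EQ_j$ commutes with a quarter turn, so $\mathbb EQ_j=\rho\,\mathrm{Id}$. We have $\rho\ge1/2$ for real images and $\rho=\mathbb P(d=0)$ for complex images. In both cases $\rho\ge1/L$.

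### 3.2 Recovery from one pattern

**Theorem 3.1.** *There is an absolute constant $A$ with the following property. Let $n$ be odd, let $L$ satisfy (1), and assume (A.1)–(A.4). With probability at least $1-1/L$ over the mask, the following holds for every noise of level $\varepsilon\le L^{-A}$, in the sense of (4).*

*With probability at least $1-1/n$ over its Gaussian vector, Algorithm 2 satisfies*
$$\min_{g\in\mathbb K,\,|g|=1}\frac{\|\psi_k-gDx^\star\|}{\|x^\star\|}\le(1-L^{-A})^k+L^A\varepsilon\qquad\text{for all }k\ge0 .$$
*It computes $\psi_k$ in $O(n^2L^A+kn^2\log n)$ operations.*

**Remark 3.2.**

- The main case is $L=\mathrm{polylog}(n)$. For a real image and a phase mask, $D^{-1}\psi_k$ approximates $\pm x^\star$ with the same error.
- The noise may depend on both the image and the mask.
- If $\varepsilon=0$, the iterates converge to the exact exit wave, up to $g$, whatever the data on $\Lambda$ are. For example, $\Lambda$ may be a beam stop of width $n/\mathrm{polylog}(n)$.
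- For shot noise $y=\lambda^{-1}\mathrm{Poisson}(\lambda I)$, the expected mean of $|e|$ is at most $2\lambda^{-1/2}$. Hence polylogarithmically many photons per pixel give a relative error that tends to zero in probability.

*Proof of Theorem 3.1.* By Lemma B.1, (H1) fails with probability at most $CL^{-2}$. By Lemma B.2 and Markov's inequality, the probability that (H1) holds and (H2) fails is at most $h_0^{-1/12}+h_1^{-1/12}$. By Lemmas B.3 and B.4, the probability that (H1) holds and (H3) fails is at most $CL^{-2}$. These bounds sum to at most $1/L$. Now apply Theorem 2.5. ∎

### 3.3 Complex images and pure phase masks

Theorem 3.1 is false without (A.4).

**Proposition 3.3.** *Let $n\ge3$, $\mathbb K=\mathbb C$ and $|d|=1$. For every estimator $\hat\psi(D,y)$, there is an image with $|x^\star[j]|=1$ for all $j$ and with the following property. With probability at least $1/2-2/N$ over the mask, some noise with $\|e\|_1\le3n^{-1/2}|\mathbb D|$ forces $\operatorname{err}(\hat\psi)\ge n/2$.*

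*Proof.* Draw $x$ with independent uniform phases, independently of $D$. Let $\psi=Dx$, let $\psi'$ be its cyclic shift by one pixel, and let $x'=D^{-1}\psi'$. The pairs $(D,x)$ and $(D,x')$ have the same law.

The noncyclic shift of $\psi$ has the same intensity as $\psi$, and it differs from $\psi'$ by a vector of norm $\sqrt{2n}$. By Parseval and Cauchy–Schwarz, the intensities of $\psi$ and $\psi'$ differ by at most $3n^{-1/2}|\mathbb D|$ in $\ell^1$.

Also $\mathbb E|\langle\psi,\psi'\rangle|^2=N$. So with probability at least $1-4/N$, the phase orbits of $\psi$ and $\psi'$ are at distance at least $n$. On the data $|u_\psi|^2$, the estimator then errs by at least $n/2$ for one of the two images. Equality of the laws and averaging over $x$ finish the proof. ∎

## Appendix A. Proofs for the Deterministic Case

In Sections A.1 and A.2, (2) holds and the block is $h$-good. Note that $\log(L/\tau)\le C\log h$.

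### A.1 Connectivity of the zero curve

Let $X=\{u=0\}$ and $X_R=X\cap\{|\zeta_1|,|\zeta_2|<R\}$. Put $r_0=c\tau/L$, and let $p\in X_R$. By (G1) and (2), after exchanging the coordinates if necessary, the set
$$X\cap\{|\zeta_1-p_1|<r_0,\ |\zeta_2-p_2|<3r_0\}$$
is the graph of a holomorphic function of $\zeta_1$ whose derivative has modulus at most $2$. We call this graph the *chart* at $p$. It follows that $X_R$ is a smooth complex curve of area at most $h^C$.

**Lemma A.1.** *For every complex $t$ with $|t|\le h$, the function $f=u(\cdot,t)$ has at least $h/2$ zeros in $|z|<h$, counted with multiplicity.*

*Proof.* Let $\Psi(z)=\log\big(Lw(z,t)/|f(z)|\big)\ge0$. Fix $|z_0|\le h$. By (G1) and Cauchy's estimates, some $z_1$ with $|z_1-z_0|\le1$ has $|f(z_1)|\ge c\tau w(z_1,t)$. The submean inequality for $\log|f|$ on the disc of radius $2$ about $z_1$ gives $\int_{|z-z_0|\le1}\Psi\le C\log h$. Therefore $\int_{|z|\le h}\Psi\le Ch^2\log h$.

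Take a smooth $0\le\chi\le1$, supported in $|z|<h$, equal to $1$ on $|z|\le h/2$, with $|\Delta\chi|\le Ch^{-2}$. The Laplacian of $\pi|\operatorname{Im}z|$ is $2\pi$ times length measure on $\mathbb R$. Hence
$$\sum_{f(a)=0}\chi(a)=\frac1{2\pi}\int\log|f|\,\Delta\chi=\int_{\mathbb R}\chi-\frac1{2\pi}\int\Psi\,\Delta\chi\ge h-C\log h\ge h/2.\qquad∎$$

**Lemma A.2.** *All points of $X$ with $|\zeta_1|,|\zeta_2|\le h$ lie in one connected component of $X_R$.*

*Proof.* Fix $|t|\le h$, and let $f=u(\cdot,t)$ and $m=\lceil h/4\rceil$. Let $X'$ be a component of $X_R$ containing a point $p=(a,t)$ with $|a|\le h$. We claim that fewer than $m$ zeros of $f$ in $|z|\le h$ give points outside $X'$.

Suppose instead that $z_1,\dots,z_m$ are such zeros, listed with multiplicity. Define
$$H(z)=\frac{f(z)}{z-a}\prod_{l=1}^m\frac{a-z_l}{z-z_l},\qquad\Theta(\zeta)=\frac{H(\zeta_1)\,e^{-(\zeta_2-t)^2/R}}{\zeta_2-t}.$$
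The function $H$ is entire. The form $\varpi=d\zeta_2/\partial_1u=-d\zeta_1/\partial_2u$ is holomorphic on $X_R$, and its norm is at most $C/(\tau w)$. We apply Stokes' theorem to $\Theta\varpi$ on $X'$.

*Poles.* Write $u(\zeta)-u(\zeta_1,t)=(\zeta_2-t)U(\zeta)$. Then $U$ is entire and equals $\partial_2u$ when $\zeta_2=t$. On $X$ we have
$$f(\zeta_1)=-(\zeta_2-t)U(\zeta). \tag{6}$$
The coordinate $\zeta_2$ is not constant on $X'$, since $f\not\equiv0$. By (6), a pole of $\Theta$ on $X'$ requires both $\zeta_2=t$ and $\zeta_1\in\{a,z_1,\dots,z_m\}$. The only such point of $X'$ is $p$.

If $\partial_1u(p)\ne0$, use $\zeta_2$ as the local coordinate. Since $H(a)=\partial_1u(p)$, the residue of $\Theta\varpi$ at $p$ is $1$. Otherwise $\partial_2u(p)\neq0$. Using $\zeta_1$ as the coordinate together with (6), the residue is again $1$.

*Decay.* For $|z|\ge3h$, each factor in the product has modulus at most $1$. By (2), and by the maximum principle inside $|z|\le3h$,
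$$|H(z)|\le Le^{4\pi h}e^{\pi|\operatorname{Im}z|}\qquad\text{for all }z .$$
For $|z|\ge R/2$, this bound improves by the factor $(5/L)^m$. For $|\zeta_2|\le R$ we have $|\operatorname{Im}(\zeta_2-t)|\le1.1R$, which gives
$$\big|e^{-(\zeta_2-t)^2/R}\big|\,e^{-\pi|\operatorname{Im}\zeta_2|}\le e^{\pi h}e^{-|\zeta_2-t|^2/R}.$$

Now let $\zeta\in X_R$ with $\max_i|\zeta_i|\ge R/2$. If $|\zeta_2-t|\ge1$, these bounds give
$$|\Theta|/w\le Le^{5\pi h}\max\{(5/L)^m,e^{-R/9}\}\le e^{-h}.$$
If $|\zeta_2-t|<1$, then $|\zeta_1|\ge R/2$ and $|U|\le CLw$. So (6) gives $|\Theta|/w\le CL(5/L)^m\le e^{-h}$.

*Conclusion.* Let $\chi$ be a smooth cutoff with $|\nabla\chi|\le1$, compactly supported in the open bidisc of radius $R$, and equal to $1$ on the bidisc of radius $R/2$. Stokes' theorem gives
$$2\pi=\Big|\int_{X'}d\chi\wedge\Theta\varpi\Big|\le h^Ce^{-h}.$$
This is impossible, and the claim follows.

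If two components met the disc $\{(z,t):|z|\le h\}$, the claim would leave $f$ with at most $2(m-1)<h/2$ zeros there. This contradicts Lemma A.1. Hence exactly one component meets the disc. By Hurwitz's theorem, applied to a zero with $|z|<h$, this component is locally constant in $t$. It is therefore independent of $t$. ∎

The next lemma lets us move along $X$ while staying away from the zeros of $u^\#$.

**Lemma A.3.** *Any two points of $X\cap\Sigma$ with $|\zeta_1|,|\zeta_2|\le h$ lie in a connected subset of $X\cap\Sigma\cap\{|\zeta_1|,|\zeta_2|\le R+1\}$.*

*Proof.* In a chart over $\zeta_1$, the conditions on $\zeta_1$ that define $\Sigma$ form a connected planar net. Its cells are parallelograms of diameter at most $C\tau^2$, which is much smaller than $r_0$. The graph over this net lies in $X\cap\Sigma$.

Any other point of $X\cap\Sigma$ near the center of the chart lies on a level set of $\operatorname{Re}\zeta_2$ or of $\operatorname{Re}\zeta_2+\operatorname{Im}\zeta_2$, and this level set is contained in $\Sigma$. Both functions are harmonic in $\zeta_1$. By the maximum principle, the component of the level set through that point reaches the boundary of its cell. Thus all points of $X\cap\Sigma$ within $C\tau^2$ of the center are connected to each other in $X\cap\Sigma$, inside the chart.

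By Lemma A.2, we can join the two given points by a chain in $X_R$ with steps at most $\tau^2$. Move each intermediate point by at most $C\tau^2$ into $X\cap\Sigma$, and connect consecutive points as above. ∎

### A.2 Proof of Lemma 2.3

On each line, (G2) and (2) have two consequences.

- **(Z1)** The zeros of $f$ in $|z|\le h+1$ are simple. They are at distance at least $c\tau/L$ from each other, from $\mathbb R$, and from the circle $|z|=h$. There are at most $C(hL/\tau)^2$ of them.
- **(Z2)** If $|z|\le h$ and $|f(z)|\le\delta w$ with $\delta\le c\tau^2/L$, then $f$ has a zero within $C\delta/\tau$ of $z$. This follows from Rouché's theorem.

*Each component follows one factor of $I$.* At a vertex, $|u||u^\#|\le2\beta^4w^2$ and $|\nabla I|\ge\beta w^2/2$. By (2), the larger of $|u|/w$ and $|u^\#|/w$ is at least $\beta/(20L)$. The smaller is then at most $40L\beta^3$. Both ratios change by at most $CL\beta^8$ along an edge. So the same ratio is the smaller one throughout a component.

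*The component $\mathcal C$ reaches all the relevant zeros.* On $X\cap\Sigma\cap\Omega$ we have $|\nabla I|=|u^\#||\nabla u|\ge\tau\eta w^2$. Hence every grid point within $\beta^5$ of this set is a vertex. The closed cubes of side $\beta^8$, centered at grid points, that meet a connected set have a connected union. By Lemma A.3, one component $\mathcal C_u$ therefore contains the nearest grid points to all zeros of $u$ with $|z|<h$ on all lines. Throughout $\mathcal C_u$, the smaller factor is $u$.

By Lemma A.1 and (Z1), the seed satisfies $|I|\le CL^2\beta^8w^2$. Exchange $u$ and $u^\#$ if necessary, so that $u$ is the smaller factor at the seed. Then (G3) gives $|u|\le CL^2\beta^8w/\eta$ there. By (Z2), the seed is within $\beta^6$ of a zero, and by (Z1) this zero lies in $|z|<h$. All grid points within $\beta^5$ of this zero are vertices, so $\mathcal C=\mathcal C_u$.

By (Z2), each point of $\mathcal C\cap\{|z|<h\}$ on a line is within $\beta^2$ of a zero of $f$. By (Z1), the set $Z$ contains exactly one point for each zero in $|z|<h$, and approximates that zero within $\beta^2$.

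*The phase.* For real $|s|\le2K$, differentiation of the Poisson–Jensen formula gives
$$\frac{f'(s)}{f(s)}=\sum_{f(a)=0,\ |a|<h}\Big(\frac1{s-a}+\frac{\bar a}{h^2-\bar as}\Big)+\frac1{2\pi}\int_{-\pi}^{\pi}\log|f(he^{i\phi})|\,\frac{2he^{i\phi}}{(he^{i\phi}-s)^2}\,d\phi .$$
The imaginary part of the kernel is odd in $\phi$, while $\log(Lw)$ is even. In the imaginary part of the integral, we may therefore replace $\log|f|$ by $\log(|f|/(Lw))$. By (G2), that imaginary part is $O(h^{-1}\log h)$.

Replacing the zeros by the points of $Z$ changes the sum by at most $Ch^2(L/\tau)^4\beta^2\le1/h$. Thus $\varphi$ agrees on $B$ with the phase of $u$, up to a constant and an error $CKh^{-1}\log h$. The error in the modulus is at most $\beta^4$. Since $|u|\le L$ and $h\ge K^{20}$, the total error is at most $h^{-1/2}$. ∎

### A.3 Proof of Lemma 2.4

Take $h=h_0$, $v=u_\psi$ and $r=r_\psi$. Then $\mathcal Jr=u^\#v+uv^\#$. On a line of a good block $B$, let $f$ and $g$ be the restrictions of $u$ and $v$. For distinct points $s,s'$ of $B$ on this line, the residue theorem gives
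$$\frac{(g/f)(s)-(g/f)(s')}{s-s'}=\frac1{2\pi i}\oint_{|z|=h}\frac{g(z)\,dz}{f(z)(z-s)(z-s')}-\sum_{f(a)=0,\ |a|<h}\frac{g(a)}{f'(a)(a-s)(a-s')}.$$
At a zero $a$ we have $g(a)=\mathcal Jr(a)/f^\#(a)$. By (G2), (G3) and (Z1), the sum has modulus at most $h^Cm_B(r)$. By Cauchy–Schwarz and (G2), the integral has modulus at most $Ch^{-3/4}T_B^{1/2}$, where
$$T_B=\sum_{\text{lines of }B}\ \oint_{|z|=h}|g|^2w^{-2}|dz| .$$
Let $\alpha_B$ be the value of $v/u$ at the base point. Moving along one row and one column, and using $|u|\le L$, we obtain
$$\|v-\alpha_Bu\|_{\ell^2(B)}\le CK^2L\big(h^{-3/4}T_B^{1/2}+h^Cm_B(r)\big). \tag{7}$$

Parseval's identity gives $\sum_{\xi\in\mathbb L}|v(\xi+\zeta)|^2\le w(\zeta)^2\|\psi\|^2$. Over all blocks, the circles on rows have distinct centers in $\mathbb L$, and so do the circles on columns. Hence $\sum_BT_B\le4\pi h\|\psi\|^2$.

Discard the blocks that are not good, and those with $m_B(r)>K^4h^3\|r\|_1/N$. By (3), the discarded blocks cover at most $NK^{-5}+4NK^{-2}\le N/(2K)$ points. On the remaining blocks, $\sum_Bm_B(r)^2\le K^4h^6\|r\|_1^2/N$.

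The vector equal to $v$ on the discarded blocks and to $\alpha_Bu$ on the others belongs to $\mathcal W$. By (7), its distance to $F\psi$ is at most $CK^2Lh^{-1/4}\|\psi\|+L^C\|r\|_1/n$. Since $h^{1/4}=K^5$, the lemma follows. ∎

### A.4 Proof of Theorem 2.5

Condition (H1) implies (2) and $\|\psi^\star\|^2\ge N/2$.

**(i)** Write $\psi=t\psi^\star+\psi'$ with $t\in\mathbb R$, $\psi'\in E$ and $\langle\psi',\psi^\star\rangle=0$. Since $\sum_{\mathbb D}r_\psi=8t\|\psi^\star\|^2$, we have
$$\|r_{t\psi^\star}\|_1=8|t|\|\psi^\star\|^2\le\|r_\psi\|_1 .$$
Thus $\|t\psi^\star\|\le\|r_\psi\|_1/n$ and $\|r_{\psi'}\|_1\le2\|r_\psi\|_1$. By (H3) and Lemma 2.4,
$$(1/L-1/K)\|\psi'\|\le2L^C\|r_\psi\|_1/n .$$
This proves (i) for a large enough $a_3$, which we now fix.

**(ii)** Take $h=h_1$. Since $0\le I\le L^2$ on $\mathbb D$, clipping does not increase any $|e[\xi]|$. After clipping, $\|e\|_1\le8NL^{2-A}$. For large $A$, (3) shows that the blocks with $m_B(e)>\beta^8$ cover at most $Nh^{-1/4}$ points. So Lemma 2.3 applies outside a family covering at most $2Nh^{-1/4}$ points. With $\delta=h^{-1/10}$,
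$$\operatorname{dist}(u,\hat W)^2\le N/h+2L^2Nh^{-1/4}\le\delta^2\|u\|^2. \tag{8}$$

On a regular block,
$$\|\alpha u+\alpha'\bar u\|^2_{\ell^2(B)}\ge\tfrac12|B|(|\alpha|^2+|\alpha'|^2). \tag{9}$$
Lemma 2.3 and (9) show that every $\omega\in\hat W$ is within $Ch^{-1/2}\|\omega\|$ of $\mathcal W$. Here the irregular blocks and those not covered by Lemma 2.3 form the exceptional family. Apply this to $\omega=P_{\hat W}v$ and use (H3) to get
$$\operatorname{dist}(v,\hat W)\ge\|v\|/(2L)\qquad\text{for }v\in\mathcal V\text{ with }\langle v,u\rangle=0. \tag{10}$$

On $\mathcal V$, the operator $P_{\mathcal V}P_{\hat W}$ is $\mathbb K$-linear, self-adjoint and positive semidefinite. Its quadratic form is $\|v\|^2-\operatorname{dist}(v,\hat W)^2$. By (8), (10) and the min-max principle, its eigenvalues over $\mathbb K$ satisfy $\lambda_1\ge1-\delta^2$ and $\lambda_2\le1-1/(4L^2)$.

Write a unit top eigenvector as $v_1=tu/\|u\|+v'$ with $\langle v',u\rangle=0$. Both $v_1$ and $u/\|u\|$ are within $\delta$ of $\hat W$. So (10) gives $\|v'\|\le4L\delta$.

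With probability at least $1-1/n$, the Gaussian vector has norm at most $n^2$, and its component along $v_1$ has modulus at least $n^{-2}$. After $L^4$ iterations, its angle to $\mathbb Kv_1$ is then at most $n^4e^{-L^2/5}\le\delta$. Finally, $|\|\psi_0\|^2-\|\psi^\star\|^2|\le\|e\|_1/4$. Hence $\operatorname{err}(\psi_0)\le CL\delta n$. This is at most $b_0$ for a large enough $a_4$, which we now fix.

**(iii)** Put $\Delta_k=\operatorname{err}(\psi_k)$. Statement (i) also holds with $g\psi^\star$ in place of $\psi^\star$. At step $k$ we may therefore assume that $\psi=\psi_k-\psi^\star$ has norm $\Delta_k$, and then $\langle\psi,\psi^\star\rangle$ is real. With $v=u_\psi$ and $r=r_\psi$,
$$\sigma_k=\operatorname{sign}(r+|v|^2-e),\qquad\operatorname{Re}\langle G_k,\psi\rangle=\sum_{\mathbb D}\sigma_k(r+2|v|^2).$$
Each summand is at least $|r|-2|v|^2-2|e|$ outside $\Lambda$, and at least $-|r|-2|v|^2$ on $\Lambda$. Cauchy–Schwarz gives $\sum_\Lambda|r|\le4L|\Lambda|^{1/2}\Delta_k\le\mu n\Delta_k/16$. If $\Delta_k\le b_0$, then (i) yields
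$$\operatorname{Re}\langle G_k,\psi\rangle\ge\tfrac78\mu n\Delta_k-8\Delta_k^2-8N\varepsilon\ge\tfrac34\mu n\Delta_k-\tfrac18\mu nb_*,\qquad b_*=64n\varepsilon/\mu .$$
Also $\|G_k\|\le8\|\psi_k\|\le24n$ whenever $\Delta_k\le n$.

Suppose that $\Delta_k\le b_k$ and $b_k\ge b_*$. Since $576\theta^2=\theta\mu/4$, expanding the square gives
$$\Delta_{k+1}^2\le\Delta_k^2-\tfrac32\theta\mu b_k\Delta_k+\tfrac12\theta\mu b_k^2 .$$
The right side is convex in $\Delta_k$, and it is at most $(1-\theta\mu)b_k^2$ at both ends of $[0,b_k]$. Thus $\Delta_{k+1}\le b_{k+1}$.

By induction, $\Delta_k\le b_k$ up to and including the first index with $b_k<b_*$, if there is one. The later steps have total length at most $24\theta b_*/(1-q)\le48b_*/\mu$, as long as $\Delta_k\le n$. That condition persists because $49b_*/\mu\le n$. Hence $\Delta_k\le b_k+49b_*/\mu$ for all $k$, which gives (5) for large $A$.

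**(iv)** The grid in Algorithm 1 has $L^C$ points. For each offset $\zeta$ in it, a bounded number of FFTs gives $\hat I(\xi+\zeta)$ and $\nabla\hat I(\xi+\zeta)$ for all $\xi\in\mathbb L$. The remaining work is $L^C$ per block. The projection $P_{\hat W}$ acts blockwise and $P_E$ acts pixelwise. So each power iteration and each descent step costs $O(N\log N)$. ∎

## Appendix B. Proofs for Random Measurements

We assume (A.1)–(A.4). In particular $\mathbb Ed=\mathbb Ed^2=0$. We write $x_j=x^\star[j]$.

### B.1 Boundedness and regular blocks

**Lemma B.1.** *Condition (H1) holds with probability at least $1-CL^{-2}$.*

*Proof.* The bound $\|\psi^\star\|\le2n$ is deterministic, and it makes $u$ $Cn$-Lipschitz on $\mathbb R^2$. Hoeffding's inequality on a net of mesh $1/n$ gives $\mathbb P(\sup_{\mathbb R^2}|u|>L)\le Cn^4e^{-cL^2}\le L^{-2}$.

The averages $|B|^{-1}\sum_B|u|^2$ and $|B|^{-1}\sum_Bu^2$ are quadratic forms in the mask, with means $1$ and $0$. Their coefficients have modulus
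$$\frac{|x_j||x_l|}{N|B|}\Big|\sum_{\xi\in B}e^{2\pi i(j\mp l)\cdot\xi/n}\Big| .$$
By Parseval and (A.1), the squares of these moduli sum to at most $L^2/|B|$. Both variances are therefore at most $CL^2/K^2$. By Chebyshev's inequality, a block is irregular with probability at most $CL^4/K^2$. By Markov's inequality, the irregular blocks cover more than $N/(4K)$ points with probability at most $CL^4/K$. ∎

### B.2 Good blocks

**Lemma B.2.** *There are absolute integers $a_1\ge1$, $a_2\ge10a_1$ and $C_0$ with the following property. Let $K^{20}\le h\le n^{1/C_0}$. For each block, the probability that $\sup_{\mathbb R^2}|u|\le L$ and the block is not $h$-good is at most $h^{-1/3}$.*

*Proof.* **Step 1: covariances.** Let $Y=\operatorname{Im}\zeta$ with $|Y_i|\le2R$, and put $k_j=e^{-4\pi j\cdot Y/n}/w(\zeta)^2\le1$. We have $k_j\ge c$ on a corner rectangle $S$ with sides $\lceil n/(1+|Y_i|)\rceil$. By (A.2),
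$$\frac1N\sum_{j\in S}|x_j|^2\ge\frac1{L(1+|Y_1|)(1+|Y_2|)}\ge h^{-3}. \tag{11}$$
By (A.1), at least $h^{-3}/2$ of this mass remains after removing any $Nh^{-4}$ pixels.

Consider first the vector $(\partial^au(\zeta))_{|a|\le2}/w$. A linear combination of its entries with a unit coefficient vector has variance $N^{-1}\sum_j|x_j|^2k_j|p(j/n)|^2$. Here $p$ is a polynomial of degree at most two, whose supremum on $[-\frac12,\frac12]^2$ lies in $[c,C]$. The Remez inequality [19] bounds the area of $\{|p|\le t\}$ in this square by $C\sqrt t$. So $|p(j/n)|\le h^{-9}$ for at most $CN(h^{-9}+1/n)^{1/2}\le Nh^{-4}$ pixels. The covariance of this vector is thus at least $h^{-22}\,\mathrm{Id}$.

Consider next $(u(\zeta),u(\bar\zeta))/w$, where $|Y|\ge t_0$ for some $0<t_0\le1$. Take a unit coefficient vector $(c_1,c_2)$. Exchanging $\zeta$ and $\bar\zeta$ if necessary, assume $|c_1|\ge|c_2|$. The variance is
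$$\frac{|c_1|^2}N\sum_j|x_j|^2k_j\,\big|1+(c_2/c_1)e^{4\pi j\cdot Y/n}\big|^2 .$$
The last modulus is below $t_0h^{-5}$ only when $j/n$ lies in a strip of width $h^{-5}$. Such a strip contains at most $Nh^{-4}$ pixels. So the covariance is at least $t_0^2h^{-14}\,\mathrm{Id}$.

**Step 2: small balls.** We use Bentkus' theorem [20] in bounded dimension. For independent centered vectors whose sum has identity covariance, the probability that the sum lies in a convex set differs from the Gaussian probability by at most $C$ times the sum of the third absolute moments.

Let $Z(\zeta)\in\mathbb C^m$ be one of the two vectors above, or a subvector, with covariance at least $\sigma^2\mathrm{Id}$. It is a sum of independent centered terms of norm at most $CL/n$. Since $\mathbb Ed^2=0$, its real covariance is at least $\frac12\sigma^2\mathrm{Id}$. Whitening and applying the theorem gives
$$\mathbb P(|Z(\zeta)|\le t)\le C(t/\sigma)^{2m}+CL/(\sigma n). \tag{12}$$

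Suppose that this covariance bound holds on a parameter set which, for every $t\le1$, has a $t$-net of at most $Mt^{-s}$ points, where $s<2m$. Under (2), $Z$ is $CL$-Lipschitz. So the probability that (2) holds and $\inf|Z|\le t$ is at most
$$CMt^{-s}\big((Lt/\sigma)^{2m}+L/(\sigma n)\big).$$
Suppose also that $M$ and $1/\sigma$ are bounded by fixed powers of $h$. Then this bound is at most $1/h$, if we first choose $t$ as a small enough fixed power of $h$ and then take $C_0$ large.

**Step 3: the pointwise conditions.** Apply Step 2 to (G1), where $(s,2m)=(4,6)$. Apply it also to the pointwise bounds in (G2), where $(s,2m)=(2,4)$ or $(1,2)$. This fixes $a_1$, and hence $\Sigma$.

The set $\Sigma\cap[-3R,3R]^2$ is a union of at most $h^C$ real segments. Step 2 with $(s,2m)=(1,2)$ gives $|u|\ge t_1$ on it, for a fixed negative power $t_1$ of $h$. Put $t_0=t_1/L^2$. A point of $\Sigma\cap\Omega$ with $|\operatorname{Im}\zeta|\le t_0$ is within $3t_0$ of these segments, so $|u|\ge t_1w/2$ there.

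On the rest of $\Sigma\cap\Omega$, apply Step 2 to $(u(\zeta),u(\bar\zeta))/w$, with $(s,2m)=(3,4)$. This gives (G3) and fixes $a_2$. The total failure probability so far is at most $C/h$.

**Step 4: the integral in (G2).** On the circle $|z|=h$ of a line, one coordinate of $Y$ vanishes. By (11), the variance of $f(z)/w$ is at least $c/(Lh)$. Integrating (12) gives
$$\mathbb E\min\{w^2|f(z)|^{-2},\tau^{-2}\}\le CLh\log h .$$
The truncation has no effect when the pointwise bounds hold. By Markov's inequality and a union bound over the lines, the integral condition adds a failure probability of at most $CKLh^{-1/2}\log h$. The total is at most $h^{-1/3}$. ∎

### B.3 Synchronization through the mask

We use the following inequality of Rudelson and Vershynin [21]; see also [22, Lemma 12.36]. Let $\phi_1,\dots,\phi_N\in\mathbb R^{N'}$ have entries bounded by $M$, where $N'\le CN$. Let $\epsilon_j$ be independent random signs. Then, with both suprema taken over $s$-sparse unit vectors $a$,
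$$\mathbb E\sup_a\Big|\sum_j\epsilon_j\langle\phi_j,a\rangle^2\Big|\le CM\sqrt s\,\log^2N\;\sup_a\Big(\sum_j\langle\phi_j,a\rangle^2\Big)^{1/2}. \tag{13}$$

**Lemma B.3.** *With probability at least $1-CL^{-2}$, the following holds for all $\alpha,\alpha',\gamma\in\mathbb C^{\mathbb L}$. Suppose that $\alpha$ and $\alpha'$ are constant on blocks, that $\sum_{\mathbb L}\alpha=0$, and that $\gamma$ has at most $N/K$ nonzero entries. Then $\omega=\alpha u+\alpha'\bar u+\gamma$ satisfies*
$$\big|\operatorname{dist}(\omega,\mathcal V)^2-\rho\|\omega\|^2\big|\le2L^{-2}\big(\|\alpha\|^2+\|\alpha'\|^2+\|\gamma\|^2\big).$$

*Proof.* **Step 1: removing each pixel's own mask entry.** Let $\check\alpha(l)=N^{-1}\sum_\xi\alpha[\xi]e^{-2\pi il\cdot\xi/n}$, so that $\|\check\alpha\|=\|\alpha\|/n$. Then
$$(F^{-1}\omega)[j]=\sum_l\Big(\check\alpha(j-l)\psi^\star[l]+\check\alpha'(j+l)\overline{\psi^\star[l]}\Big)+(F^{-1}\gamma)[j].$$
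Expand $\alpha$ and $\alpha'$ in the real orthonormal basis $|B|^{-1/2}\mathbf 1_B$, $i|B|^{-1/2}\mathbf 1_B$. Expand $\gamma$ in the standard real basis. The resulting coordinate vector $a\in\mathbb R^{N'}$ has $N'\le3N$ and is $s$-sparse with $s\le3N/K$.

Delete the term $l=j$ from the sum, and write the result as $\Phi_ja\in\mathbb R^2$. The matrix $\Phi_j$ is a real affine function of $(d[l])_{l\ne j}$. Let $\Phi$ be the stacked matrix. When $\sum\alpha=0$, the deleted terms are $\check\alpha'(2j)\overline{\psi^\star[j]}$. Since $n$ is odd, $j\mapsto2j$ is a bijection modulo $n$, and so
$$\|F^{-1}\omega-\Phi a\|\le2L\|a\|/n. \tag{14}$$
For general $\alpha$, the additional deleted vector $\check\alpha(0)\psi^\star$ has norm at most $2\|\alpha\|$. Hence $\|\Phi\|\le C(1+\max_{\mathbb L}|u|)$, and $\mathbb E\|\Phi\|^2\le CL$.

By Hoeffding's inequality and (A.1), each entry of $\Phi$ has sub-Gaussian norm at most $CL/n$. The largest modulus $M$ of an entry therefore satisfies $\mathbb EM^2\le CL^3/N$.

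We have $\operatorname{dist}(\omega,\mathcal V)^2=\sum_j|Q_j(F^{-1}\omega)[j]|^2$. It remains to bound the quadratic form
$$S(a)=\sum_j\operatorname{tr}\big((Q_j-\rho\,\mathrm{Id})Y_j(a)\big),\qquad Y_j(a)=(\Phi_ja)(\Phi_ja)^{\top}.$$
Let $\|S\|_*$ be the supremum of $|S(a)|$ over all $s$-sparse unit vectors.

**Step 2: decoupling.** We use the standard random-subset method [23]. The matrix $Y_j$ is a polynomial of degree at most two in $(d[l])_{l\ne j}$. Its Hoeffding decomposition thus has terms involving $0$, $1$ or $2$ of these variables. Split $S=S_0+S_1+S_2$ accordingly.

Let $J\subset\Pi$ contain each pixel independently with probability $p$, and put
$$S_J=\sum_{j\in J}\operatorname{tr}\Big((Q_j-\rho\,\mathrm{Id})\,\mathbb E\big[Y_j\mid(d[l])_{l\notin J}\big]\Big).$$
A Hoeffding term survives exactly when $j\in J$ and all its variables lie outside $J$. Therefore
$$P(p):=p^{-1}\mathbb E_JS_J=S_0+(1-p)S_1+(1-p)^2S_2 .$$
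Extrapolating this quadratic to $p=0$ gives $S=3P(\frac13)-3P(\frac23)+P(1)$. Hence $\mathbb E\|S\|_*\le C\max_J\mathbb E\|S_J\|_*$.

For fixed $J$, the matrices $(Q_j)_{j\in J}$ are independent of $(d[l])_{l\notin J}$. We may replace them by matrices $Q_j'$ from an independent mask without changing the law of $S_J$. Jensen's inequality then removes the conditional expectation. Symmetrization in the $Q'_j$ gives
$$\mathbb E\|S_J\|_*\le2\,\mathbb E\sup_a\Big|\sum_{j\in J}\epsilon_j|Q_j'\Phi_ja|^2\Big| .$$
Apply (13) separately to the first and second rows of the matrices $Q_j'\Phi_j$. We obtain
$$\mathbb E\|S\|_*\le C\sqrt{N/K}\,L^2\,\mathbb E\big[M\|\Phi\|\big]\le CL^4/\sqrt K=CL^{-4}.$$

By Markov's inequality and Lemma B.1, with probability at least $1-CL^{-2}$ we have $\|S\|_*\le L^{-2}$ and $\|\Phi\|\le CL$. By (14), passing from $\Phi a$ to $F^{-1}\omega$ changes the quadratic form by at most $CL^2\|a\|^2/n\le L^{-2}\|a\|^2$. ∎

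**Lemma B.4.** *Condition (H1) and the conclusion of Lemma B.3 imply (H3).*

*Proof.* Suppose that $v\in\mathcal V$ is a unit vector with $\langle v,u\rangle=0$, and that $\|v-\omega\|\le1/L$ for some $\omega\in\mathcal W$. Add the irregular blocks to the exceptional family of $\omega$. This family then covers at most $N/K$ points.

Write $\omega=\alpha u+\alpha'\bar u+\gamma$, where $\gamma$ is supported on the exceptional blocks and $\alpha,\alpha'$ vanish there. By (9), $\|\alpha\|^2+\|\alpha'\|^2+\|\gamma\|^2\le C$. Let $\alpha_0$ be the mean of $\alpha$ over $\mathbb L$. Regularity and Cauchy–Schwarz give
$$|\langle\omega,u\rangle-\alpha_0N|\le\frac nL(\|\alpha\|+\|\alpha'\|)+L\sqrt{N/K}\,\|\gamma\|\le\frac{Cn}L .$$
On the other hand, $|\langle\omega,u\rangle|=|\langle\omega-v,u\rangle|\le2n/L$. Hence $\|\alpha_0u\|\le C/L$.

The vector $\omega'=(\alpha-\alpha_0)u+\alpha'\bar u+\gamma$ is therefore within $C/L$ of the unit vector $v\in\mathcal V$. Lemma B.3 applies to $\omega'$ and gives
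$$\rho\,(1-C/L)^2\le\operatorname{dist}(\omega',\mathcal V)^2+CL^{-2}\le CL^{-2}.$$
This contradicts $\rho\ge1/L$. ∎
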